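# The Lifetime of Two-Time-Scale Learning Dynamics: Learning-Rate Collapse in Population-Based Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Population-Based Training alternates fast gradient training with slow selection and mutation of hyperparameters. Borghi, Im and Pareschi (2026) describe it by a kinetic equation with a scale-separation parameter $\varepsilon$, which they formally reduce, as $\varepsilon\to0$, to a selection–mutation equation with an effective fitness. We determine how far this reduction can be pushed when the hyperparameter is the learning rate. For strongly convex losses, under a spectral condition, the reduced equation is accurate until a time $c\log^{3/2}(1/\varepsilon)$, with $c$ explicit. After that time the learning rates collapse and the parameters freeze near the maximum of the validation fitness. For non-convex losses the reduction can fail by time $O((\log\log(1/\varepsilon))^2)$. On a quadratic problem with $d$ parameters, accuracy on a fixed time interval requires $1/\varepsilon$ to be doubly exponential in $d$, and we find the sharp threshold.

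## 1 Introduction

Population-Based Training (PBT) tunes hyperparameters while networks are being trained. Agents with good validation scores are copied, weights included, and the hyperparameters of the copies are perturbed (Jaderberg et al., 2017). Borghi, Im and Pareschi (2026) derived a kinetic PDE for this process in the large-population limit. When training is $1/\varepsilon$ times faster than selection, they formally replace each agent's parameters by their Gibbs equilibrium and obtain a closed equation for the hyperparameters. For this averaged equation they prove that the population mean approaches the maximiser of an effective fitness.

To transfer such conclusions back to the two-scale model, one needs to know how long the reduction is accurate and how small $\varepsilon$ must be. The learning rate is a natural test case. It is routinely tuned by PBT, and it sets the speed of the fast dynamics, so selection acts on the separation of scales itself.

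PBT is known empirically to lower learning rates too greedily (Dalibard and Jaderberg, 2021), and Doulazmi et al. (2025) relate this collapse to the frequency of selection. Similar effects occur in short-horizon meta-optimisation (Wu et al., 2018) and in self-adaptive evolution strategies (Rudolph, 2001). The closest mathematical work concerns the selection of slow dispersal in heterogeneous habitats (Hastings, 1983; Dockery et al., 1998; Altenberg, 2012). Perthame and Souganidis (2015), Lam and Lou (2015), and Lam, Lou and Perthame (2022) study that problem for small mutations and dispersal rates bounded away from zero.

The principle that selection rewards slow motion is therefore not new. In our setting, however, the averaged equation favours a strictly positive learning rate, and lowering the rate reduces the effective fitness. Collapse has to cross a fitness valley, along lineages that averaging discards. To our knowledge, the time this takes has not been determined before.

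We prove the following.

- **Concentration on the fittest parameters (Theorem 2).** For every $\varepsilon>0$, the population has polylogarithmic cumulative regret against the maximum of the validation fitness, wherever the training loss is minimised. The two-scale PDE has no steady state.
- **Early failure for non-convex losses (Proposition 3).** A local minimum with high fitness destroys the equilibrium ansatz by time $O((\log\log(1/\varepsilon))^2)$.
- **Exact lifetime (Theorem 5).** For strongly convex losses we justify the averaged equation up to time $(c-o(1))\log^{3/2}(1/\varepsilon)$, and show that the explicit constant $c$ cannot be increased.
- **Doubly exponential separation (Theorem 7).** On a quadratic problem in dimension $d$, the threshold for accuracy on a fixed time interval is $\log\log(1/\varepsilon)\sim\frac d3\log(2e)$.

Section 2 sets up the model. Section 3 treats general losses, Section 4 gives the exact lifetime, and Section 5 studies the dependence on dimension. Section 6 discusses limitations. The proofs are in the appendices.

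## 2 Modelling the evolution of the learning rate

### 2.1 The two-scale and averaged equations

An agent has parameters $\theta\in\mathbb R^d$ and a hyperparameter $h\in\mathbb R$. Its learning rate is $\eta(h)=\min\{e^h,1\}$, so mutations of $h$ act multiplicatively on the rate. We model $1/\varepsilon$ steps of stochastic gradient descent per unit time by
$$d\theta_t=-\frac{\eta(h)}{\varepsilon}\nabla L(\theta_t)\,dt+\sqrt{2/\varepsilon}\;\eta(h)\,dW_t. \tag{1}$$
The invariant law is $\mu_h\propto e^{-L/\eta(h)}$.

Let $F=F(\theta)$ be the fitness, put $w=e^F$, and let $K$ denote convolution in $h$ with $\mathcal N(0,\sigma^2)$, where $\sigma>0$ is fixed. The joint law $f(t)$ of $(\theta,h)$ solves
$$\partial_tf=\frac1\varepsilon\Big(\eta\,\nabla_\theta\!\cdot(f\nabla L)+\eta^2\Delta_\theta f\Big)+\frac{K(wf)}{Z(t)}-f,\qquad Z(t)=\langle w,f(t)\rangle. \tag{2}$$
This is the two-scale PDE of Borghi, Im and Pareschi (2026, Section 3), with $\mathcal L(\theta,h)=\eta(h)L(\theta)$, $\beta(h)=\eta(h)^{-2}$ and $\Sigma=\mathrm{Id}$. We write $\rho(t)$ for the $h$-marginal of $f(t)$.

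Their ansatz $f=\bar\rho(t,dh)\mu_h(d\theta)$ gives the averaged equation
$$\partial_t\bar\rho=\frac{K(\bar w\bar\rho)}{\langle\bar w,\bar\rho\rangle}-\bar\rho,\qquad \bar w(h)=\langle w,\mu_h\rangle, \tag{3}$$
in which $\log\bar w$ is the effective fitness.

**Assumption 1.**

1. $L\in C^2(\mathbb R^d)$ is bounded below, has bounded Hessian, and $e^{-L}$ is integrable.
2. $F$ is bounded, Lipschitz and non-constant, and attains its maximum at some $\theta^\dagger$. We normalise $F(\theta^\dagger)=0$.
3. $f(0)=\rho_0(dh)\mu_h(d\theta)$ and $\bar\rho(0)=\rho_0$, where $\rho_0$ has compact support in $(-\infty,0]$.

Thus the ansatz holds exactly at time zero. Throughout, $\varepsilon<1/3$ and
$$\ell=\log\frac1\varepsilon,\qquad \underline w=\inf w>0,\qquad I(x)=\frac{2\sqrt2}{3\sigma}\,x_+^{3/2}.$$

### 2.2 Description along lineages

Let $P_t$ be the semigroup of (1) with $h$ fixed. We understand (2) in the mild sense:
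$$f(t)=e^{-t}P_t^*f(0)+\int_0^te^{-(t-u)}P_{t-u}^*\frac{K(wf(u))}{Z(u)}\,du. \tag{4}$$
Since $\underline w\le Z\le1$, the nonlinearity is Lipschitz in total variation. Picard iteration therefore gives a unique global solution for every initial law.

Let $h_t$ jump at the times $t_1<t_2<\dots$ of a rate-one Poisson process, with independent $\mathcal N(0,\sigma^2)$ increments. Let $\theta_t$ solve (1) with $h=h_t$, starting from $(\theta_0,h_0)\sim f(0)$. Iterating (4) yields the standard Feynman–Kac representation (see Del Moral, 2004)
$$\langle g,f(t)\rangle=\mathbb E\big[g(\theta_t,h_t)\,\Pi_{0,t}\big],\qquad \Pi_{u,t}=\prod_{u<t_i\le t}\frac{w(\theta_{t_i})}{Z(t_i)}. \tag{5}$$
We call $(\theta_t,h_t)$ a *lineage*. The amount of training it has received is $A_t=\varepsilon^{-1}\int_0^t\eta(h_u)\,du$.

## 3 Concentration on the fittest parameters

Define the selection clock and the regret by
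$$s(t)=\int_0^t\frac{du}{Z(u)},\qquad R(t)=s(t)-t.$$
The regret controls the gap between the population's fitness and its maximum, because
$$R'(t)\ge1-Z(t)\ge\underline w\,\langle|F|,f(t)\rangle. \tag{6}$$
Whenever $\sup\bar w<1$, the ansatz predicts that $R$ grows linearly. In fact it grows much more slowly.

**Theorem 2.** *Under Assumption 1 there is a constant $C$, independent of $\varepsilon$, such that*
$$R(t)\le I(\ell)+C\big(\ell+\log^2(2+t)\big)\qquad\text{for all }t\ge0.$$
*Moreover, (2) has no stationary probability solution.*

The leading term has a heuristic explanation. An agent at height $x=h+\ell$ forgets its parameters in time $e^{-x}$, so it is copied before forgetting with probability about $e^{-x}$. A downward mutation of size $y$ has probability about $e^{-y^2/2\sigma^2}$. The best cost per unit of descent is therefore $\min_y(x+y^2/2\sigma^2)/y=\sqrt{2x}/\sigma$, which integrates to $I(\ell)$. A lineage that pays this cost can keep $\theta\approx\theta^\dagger$ afterwards. A linear cost produces the same power $3/2$ in the steady-state profiles of Perthame and Souganidis (2015).

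A local minimum offers a much cheaper way to keep good parameters.

**Proposition 3.** *Let Assumption 1 hold, and let $\theta_1$ be a local minimiser of $L$ with positive definite Hessian. Suppose $\sup\bar w<z<w(\theta_1)$. Then there is $C$ such that, for all small $\varepsilon$, we have $Z(t)>z$ at some time $t\le C(\log\ell)^2$.*

Every measure of the form $\rho(dh)\mu_h(d\theta)$ gives $w$ a mean of at most $\sup\bar w$. At the time in Proposition 3, the bounded-Lipschitz distance from $f(t)$ to all such measures is therefore bounded below independently of $\varepsilon$. Both results are proved in Appendix B.

## 4 Lifetime of the two-time-scale limit

We now show that the constant in Theorem 2 is optimal, and that the averaged equation holds until its predicted regret reaches $I(\ell)$.

Let $K^{1/2}$ be convolution with $\mathcal N(0,\sigma^2/2)$, and put
$$\lambda=\big\|K^{1/2}\,\bar w\,K^{1/2}\big\|_{L^2(\mathbb R)\to L^2(\mathbb R)}\le\sup\bar w.$$

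**Assumption 4.**

1. $\nabla^2L\succeq\kappa\,\mathrm{Id}$ for some $\kappa>0$. We translate the minimiser to $\theta^\star=0$.
2. $\lambda>\max\{w(\theta^\star),\bar w(0)\}$.

The two numbers in item 2 are the limits of the continuous function $\bar w$ at $-\infty$ and $+\infty$. As $\sigma\to0$, $K^{1/2}$ tends strongly to the identity, so $\lambda\to\sup\bar w$. Item 2 therefore holds for small $\sigma$ whenever some intermediate learning rate has higher effective fitness than both extremes.

Item 2 also implies that $\bar w$ attains its supremum. Since each $\mu_h$ has full support, $\lambda\le\sup\bar w<1$.

**Theorem 5.** *Let Assumptions 1 and 4 hold, and define*
$$T_\varepsilon=\frac{\lambda}{1-\lambda}\,\frac{2\sqrt2}{3\sigma}\,\log^{3/2}\frac1\varepsilon.$$
*There are $\gamma,C>0$ such that the following hold for all small $\varepsilon$.*

*(i) The averaged solution never collapses: $\sup_{t\ge0}\langle e^{\gamma|h|},\bar\rho(t)\rangle\le C$.*

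*(ii) For $0\le t\le T_\varepsilon-\frac{3\lambda}{1-\lambda}\ell$,*
$$\|\rho(t)-\bar\rho(t)\|_{TV}\le\varepsilon^{\gamma/4}.$$

*(iii) For all $t\ge T_\varepsilon$ and $M\ge1$,*
$$\int_{T_\varepsilon}^t\Big(\langle|F|,f(u)\rangle+\rho(u)\{\eta\ge M\varepsilon\}\Big)du\le C\Big(\ell+\log^2t+\frac{t\log t}{M}\Big).$$

For example, take $t=2T_\varepsilon$ and $M=\ell$ in (iii). On average over $[T_\varepsilon,2T_\varepsilon]$, the mean fitness is then within $O(\ell^{-1/2})$ of $\max F$. All but a fraction $O(\ell^{-1/2})$ of the agents have learning rate below $\varepsilon\ell$. Selection has cancelled the separation of scales up to a logarithm.

The transition is sharp. The three statements together give
$$\tfrac12\|\rho(yT_\varepsilon)-\bar\rho(yT_\varepsilon)\|_{TV}\longrightarrow\mathbf 1_{\{y>1\}}\qquad\text{as }\varepsilon\to0,$$
locally uniformly for $y\in[0,1)$ and in $L^1_{\rm loc}([0,\infty))$. The proof is in Appendix C.

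**Remark 6.** These results do not contradict the convergence theorem of Borghi, Im and Pareschi (2026). That theorem concerns the averaged equation, and it assumes an effective fitness that decreases quadratically at infinity. Our results limit the passage from (2) to (3). Here, doubling the time for which that passage is valid requires raising $1/\varepsilon$ to the power $2^{2/3}$.

## 5 Illustrative example: the number of parameters

The prefactor $\lambda/(1-\lambda)$ can be exponentially small in $d$, so collapse may occur within the first generation. Consider the biased quadratic problem
$$L(\theta)=\tfrac12|\theta|^2,\qquad F(\theta)=-\min\{|\theta-\mathbf 1_d|^2,\,d\},\qquad\rho_0=\mathrm{Unif}[-1,0]. \tag{7}$$
Here $\mu_h=\mathcal N(0,\eta\,\mathrm{Id})$, and a Gaussian integral gives
$$e^{-dp(\eta)}\le\bar w\le e^{-dp(\eta)}+e^{-d}\le2e^{-dp(\eta)},\qquad p(\eta)=\tfrac12\log(1+2\eta)+\frac1{1+2\eta}. \tag{8}$$
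On $[0,1]$ we have $p\le p(0)=1$, and the unique minimum is $p(1/2)=\frac12\log(2e)$. In particular, Assumption 4 holds for each $d\ge20$ when $\sigma$ is small. We now let $d$ grow.

**Theorem 7.** *Consider (7) with $\sigma>0$ and $t>0$ fixed. Let $d\to\infty$ and $\varepsilon=\varepsilon_d$, and put $q_c=(2e)^{1/3}\approx1.758$. Then, in total variation,*
$$\bar\rho(t)\to e^{-t}\rho_0+(1-e^{-t})\,\mathcal N(-\log2,\sigma^2).$$

*(i) If $\varepsilon\le\exp(-q^d)$ for some $q>q_c$, then $\sup_{u\le t}\|\rho(u)-\bar\rho(u)\|_{TV}\to0$.*

*(ii) If $\exp(-q^d)\le\varepsilon\le d^{-8}$ for some $q\in(1,q_c)$, then $\rho(t)\{\eta\le\sqrt\varepsilon\}\to1-e^{-t}$.*

The fraction of agents replaced by time $t$ is $1-e^{-t}$. The averaged equation places them around the optimal rate $1/2$. In regime (ii), almost all of them instead have a vanishing learning rate. The proof is in Appendix D.

## 6 Conclusion and outlook

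When the learning rate evolves, the effective fitness describes a metastable phase of the two-scale PDE. For strongly convex losses satisfying Assumption 4, this phase lasts $T_\varepsilon$ to leading order. The reduction cannot be made uniform in time, and on problem (7) no singly exponential separation of scales makes it accurate for one generation.

Our statements concern the mean-field PDE with no positive floor on the learning rate. The lineages that trigger collapse are rare, and we make no claim about the collapse time of a small population. The description after $T_\varepsilon$ is integrated in time, and Proposition 3 has no matching lower bound. We leave these questions, and the case of synchronous updates, open.

## Appendix A. Notation and preliminaries

For a signed measure $\nu$, $\|\nu\|=\|\nu\|_{TV}$ is the total mass of $|\nu|$. We write $B(x,r)$ for an open ball and $\xi$ for a standard Gaussian variable. Constants $c,C>0$ may change from line to line and never depend on $\varepsilon$.

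The exponential formula for Poisson processes gives, for bounded $g\ge0$ and $\gamma\in\mathbb R$,
$$\mathbb E\Big[e^{-\gamma(h_t-h_u)}\prod_{u<t_i\le t}g(t_i)\Big]=\exp\int_u^t\big(e^{\sigma^2\gamma^2/2}g(v)-1\big)dv. \tag{9}$$

We use Sparre Andersen's theorem (Feller, 1971, Chapter XII). For i.i.d. increments with a continuous symmetric law, the first $m$ partial sums are all nonpositive with probability $\binom{2m}m4^{-m}$. By induction, this is at least $1/(m+1)$.

Let $\mathcal G$ be the generator of (1), and let $V=V_{\bar\eta}=\exp(\kappa|\theta|^2/4\bar\eta)$. At any point where $\theta\cdot\nabla L\ge\kappa|\theta|^2$ and $\eta\le\bar\eta$, direct differentiation gives
$$\mathcal GV\le\frac{\kappa\eta}\varepsilon\,V\Big(\frac d2-\log V\Big)\le\frac{\kappa\eta}\varepsilon\big(e^{d/2}-V\big). \tag{10}$$

## Appendix B. Proof of Theorem 2: concentration on the fittest parameters

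### B.1 Lineages that freeze

**Lemma 8.** *Let items 1 and 2 of Assumption 1 hold, and let $f(0)$ be any law. Take $0<r\le1$ and $0<t_0\le t$, and set*
$$b=\sup_{B(\theta^\dagger,2)}|\nabla L|,\qquad w_r=\inf_{B(\theta^\dagger,2r)}w,\qquad m_r=f(0)\big(B(\theta^\dagger,r)\times(-\infty,0]\big).$$
*Let $\Lambda\ge\max\{1,\log\frac{2t(16d+2b)}{\varepsilon r^2}\}$ and $n=\lceil\sqrt{2\Lambda}/\sigma\rceil$. Then $S=w_r(s(t)-s(t_0))$ satisfies*
$$S-\log(1+S)\le t+\log\frac2{m_r}+\frac{(\sqrt{2\Lambda}+2\sigma+1)^3}{3\sigma}+n\log\frac{3n}{t_0w_r}.$$

*Proof.* By (5), $\mathbb E\,\Pi_{0,t}=1$. We bound this expectation from below by restricting it to a set of lineages.

*The path of $h$.* Put $x_j=\sigma^2j^2/2$, so that $x_n\ge\Lambda$. Require $h_0\le0$ and $\theta_0\in B(\theta^\dagger,r)$. Label the first $n$ jumps by $j=n,n-1,\dots,1$, and impose the following conditions.

- The waiting time before jump $j$ is at most $t_0e^{-x_j}/n$.
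- The increment at jump $j$ is at most $-\sigma^2j$.
- All further jumps up to time $t$ occur after $t_0$, and none takes $h$ above the level reached by the first $n$ jumps.

Since $\sigma^2j\ge x_j-x_{j-1}$, we have $h\le x_j-x_n$ while waiting for jump $j$. After the first $n$ jumps, $h\le-x_n$. Hence
$$A_t\le\frac{(t_0+t)e^{-x_n}}\varepsilon\le\frac{r^2}{16d+2b}.$$

*The path of $\theta$.* Condition on $\theta_0$ and on such a path of $h$. Until $\theta$ leaves $B(\theta^\dagger,2r)$, the drift moves it by at most $bA_t\le r/2$. The stochastic integral in (1) has second moment at most $2dA_t\le r^2/8$. By Doob's inequality it stays below $r/2$ in norm with probability at least $1/2$. On that event $\theta$ remains in $B(\theta^\dagger,2r)$, where $w\ge w_r$.

*The weight.* The Poisson process on $[0,t]$ has density $e^{-t}$ with respect to Lebesgue measure on ordered tuples of jump times. We have $1/Z\ge1$ and $\mathbb P(\xi\le-y)\ge\frac13e^{-(y+1)^2/2}$ for $y\ge0$. Integrating over the waiting time and increment of jump $j$ therefore contributes at least
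$$\frac{w_rt_0}{3n}\,e^{-x_j-(\sigma j+1)^2/2}\ge\frac{w_rt_0}{3n}\,e^{-(\sigma j+1)^2}.$$
By Sparre Andersen's theorem, $m$ further jumps contribute at least $S^m/(m+1)!$. Summing over $m$ gives $(e^S-1)/S\ge e^S/(1+S)$. Thus
$$1\ge e^{-t}\,\frac{m_r}2\Big(\frac{w_rt_0}{3n}\Big)^n\exp\Big(-\sum_{j=1}^n(\sigma j+1)^2\Big)\frac{e^S}{1+S}.$$
The sum is at most $(\sigma(n+1)+1)^3/3\sigma$, and $\sigma n\le\sqrt{2\Lambda}+\sigma$. Taking logarithms proves the lemma. ∎

### B.2 Proof of Theorem 2

For $t\le2$ we have $R(t)\le2/\underline w$. For $t\ge2$, apply Lemma 8 with
$$t_0=1,\qquad r=1/t,\qquad\Lambda=\ell+3\log t+\log(32d+4b).$$
Assumption 1 gives $m_r\ge cr^d$ and $w_r\ge\max\{\underline w,1-C/t\}$. Since $s(t)\le t/\underline w$, it follows that $S\ge s(t)-C$ and $\log(1+S)\le C\log t$. Lemma 8 now gives $R(t)\le I(\Lambda)+C\Lambda$. By convexity,
$$I(\Lambda)\le I(\ell)+I'(\Lambda)(\Lambda-\ell)\le I(\ell)+C\sqrt\Lambda\,\log t\le I(\ell)+C(\ell+\log^2t),$$
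which proves the regret bound.

Suppose $f$ is stationary. Both the mutation kernel and the diffusion are nondegenerate, so (4) shows that $f$ charges every nonempty open set. Hence $Z<1$ and $m_r>0$ for all $r$. Fix $r$ with $w_r>Z$ and take $t_0=1$. As $t\to\infty$, Lemma 8 gives $w_rt/Z\le t+o(t)$, a contradiction. ∎

### B.3 Proof of Proposition 3

Translate so that $\theta_1=0$. Choose $r,\kappa>0$ and $w'>z$ such that $\theta\cdot\nabla L\ge\kappa|\theta|^2$ and $w\ge w'$ on $B(0,2r)$. Put $\bar\eta=\kappa r^2/(3\ell)$, and let $1\le t\le1/\varepsilon$.

Restrict to paths with exactly one jump in $[0,1]$, of increment at most $\log\bar\eta$, and which never afterwards exceed the level reached. Such an increment has probability at least $e^{-C(\log\ell)^2}$. Since $f(0)$ is invariant under training, $\theta\in B(0,r)$ at the first jump with a fixed positive probability.

We have $V_{\bar\eta}\le\varepsilon^{-3/4}$ on $B(0,r)$ and $V_{\bar\eta}=\varepsilon^{-3}$ on $\partial B(0,2r)$. By (10) and optional stopping, the conditional probability of then leaving $B(0,2r)$ before time $t$ is at most
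$$\varepsilon^3\big(\varepsilon^{-3/4}+\kappa e^{d/2}t/\varepsilon\big)\le\tfrac12.$$
The last step of Lemma 8 therefore gives
$$S-\log(1+S)\le t+C(\log\ell)^2,\qquad S=w'(s(t)-s(1)).$$
If $Z\le z$ on $[0,t]$, then $S\ge(w'/z)(t-1)$. Since $w'>z$, this forces $t\le C(\log\ell)^2$. ∎

## Appendix C. Proof of Theorem 5: lifetime of the averaged equation

Define $Q\nu=K(\bar w\nu)$, and define the *defect* $\chi(t)$ as the $h$-marginal of the signed measure $(w-\bar w)f(t)$. Taking marginals in (4) gives
$$e^t\rho(t)=\rho_0+\int_0^te^u\,\frac{Q\rho(u)+K\chi(u)}{Z(u)}\,du. \tag{11}$$
The averaged equation is the case $\chi=0$. We bound $\chi$ first on fast agents and then on slow ones.

Sections C.1 and C.2 use only Assumption 1 and strong convexity. We keep track of the dimension there for use in Appendix D. Let $D$ be any number with
$$D\ge\max\{3,\ t,\ 1/\underline w,\ e^d,\ \mathrm{Lip}(w)\}. \tag{12}$$

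### C.1 Fast agents are close to equilibrium

Condition on $\theta_u$ and on a path of $h$ with $\eta\le\bar\eta$ on $[u,v]$. By (10) and Itô's formula,
$$\mathbb E\,V_{\bar\eta}(\theta_v)\le e^{d/2}+e^{-\kappa(A_v-A_u)}V_{\bar\eta}(\theta_u). \tag{13}$$
Letting $v\to\infty$ with $h$ fixed gives $\langle V_1,\mu_h\rangle\le e^{d/2}$. Hence $\mathbb E\,V_1(\theta_v)\le2e^{d/2}$ along the lineage. By (9), $\mathbb E\,\Pi_{u,v}^2\le e^{D^3}$ for $u\le v\le t$. The Cauchy–Schwarz inequality in (5) then yields
$$\langle e^{\kappa|\theta|^2/8},f(u)\rangle\le e^{D^3}\qquad(u\le t). \tag{14}$$

**Lemma 9.** *For every $\eta_0>0$, we have $|\chi(t)|\{\eta\ge\eta_0\}\le C\varepsilon\eta_0^{-1}\log D$, where $C$ depends only on $\kappa$.*

*Proof.* Let $g=g(h)$ satisfy $|g|\le\mathbf 1_{\{\eta\ge\eta_0\}}$, and test (4) against $g(w-\bar w)$. The initial term vanishes by Assumption 1. With $\nu=K(wf)/Z$, we obtain
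$$\langle g,\chi(t)\rangle=\int_0^te^{-v}\big\langle g\,(P_vw-\bar w),\nu(t-v)\big\rangle\,dv.$$
Synchronous coupling with a stationary solution of (1) gives
$$|P_vw-\bar w|\le De^{-\kappa\eta v/\varepsilon}\big(|\theta|+\sqrt{2d/\kappa}\big).$$
By (14) and Jensen's inequality, the probability measure $\nu$ satisfies $\langle|\theta|,\nu\rangle\le D\sqrt{8D^3/\kappa}$. The integrand is therefore at most $\min\{1,CD^4e^{-\kappa\eta_0v/\varepsilon}\}$ in absolute value. Integrating in $v$ proves the claim. ∎

### C.2 Slow agents are rare

Put $\Phi=e^{-I}$. The function $I$ is convex and satisfies $\sigma^2I'(x)^2/2=x_+$. Hence
$$K\Phi(x)\le\Phi(x)\,\mathbb E\,e^{-\sigma I'(x)\xi}=e^{x_+}\Phi(x). \tag{15}$$
This inequality shows that, to leading order, no descent is cheaper than the one in Lemma 8.

**Lemma 10.** *Let $a\ge1$ and $M>0$, and let $N_v$ count the jumps in $[0,v]$. For a path started at $h_0$,*
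$$\mathbb E\Big[a^{N_{1/a}};\ \int_0^{1/a}e^{h_v+\ell}dv\le M\Big]\le e^3\,\Phi\big(h_0+\ell-\log(aM)\big).$$

*Proof.* Set $x_v=h_v+\ell-\log(aM)$, and let $\tau$ be the first time that $x_v\le0$. The event in the statement reads $\int_0^{1/a}ae^{x_v}dv\le1$. It is therefore contained in
$$E=\Big\{\tau\le1/a,\ \int_0^\tau ae^{x_v}dv\le1\Big\}.$$
By (15), $aK\Phi-\Phi-a(1+e^x)\Phi\le0$. Hence
$$Y_v=a^{N_v}\Phi(x_v)\exp\Big(-\int_0^va(1+e^{x_u})\,du\Big)$$
is a nonnegative supermartingale. On $E$ we have $Y_\tau\ge e^{-2}a^{N_\tau}$, so $\mathbb E[a^{N_\tau};E]\le e^2\Phi(x_0)$. By the strong Markov property, the jumps in $(\tau,1/a]$ multiply this expectation by at most $e^{(a-1)/a}\le e$. ∎

**Lemma 11.** *Fix $r_0>0$, $\gamma\in(0,1]$ and $C_0\ge0$, and put $w_0=\sup_{|\theta|\le r_0}w$. Suppose that $D=\ell^2$ satisfies (12), and that some $z\ge e^{\sigma^2\gamma^2/2}w_0$ satisfies*
$$z\,(s(t)-s(u))\le t-u+C_0\qquad\text{for all }u\le t.$$
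*Then*
$$\rho(t)\{\eta\le\sqrt\varepsilon\}\le\varepsilon^{\gamma/3}+\exp\big(R(t)-I(\ell)+2\ell\big)$$
*for all $\varepsilon$ below a threshold depending only on $\kappa,\sigma,r_0,\gamma,C_0$ and the support of $\rho_0$.*

*Proof.* Put $\bar\eta=\ell^{-8}$ and $\bar h=\log\bar\eta$. For small $\varepsilon$ we have $-\ell/2<\bar h<\min\operatorname{supp}\rho_0$. Decompose (5) according to the last jump into $(-\infty,\bar h]$. Since $w/Z\le\ell^2$,
$$\rho(t)\{h\le-\ell/2\}\le\ell^2\int_0^tdu\int_{h>\bar h}f(u,d\theta,dh)\int_{h'\le\bar h}K(h,dh')\,\Gamma_u(\theta,h'). \tag{16}$$
Here, for a lineage started from $(\theta,h')$ at time $u$,
$$\Gamma_u(\theta,h')=\mathbb E\big[\Pi_{u,t};\ h_v\le\bar h\text{ on }[u,t],\ h_t\le-\ell/2\big].$$

*Large parameters.* By (14), the set $|\theta|>\ell^4$ has $f(u)$-mass at most $e^{\ell^6-\kappa\ell^8/8}$. By (9), $\Gamma_u\le e^{\ell^4}$. This set contributes at most $e^{-c\ell^8}$ to (16), so we may assume $|\theta|\le\ell^4$.

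*Trained lineages stay near the minimiser.* Let $\varsigma$ be the first time that $A_\varsigma-A_u=\ell^{16}$. It depends only on the path of $h$. Condition on a path that stays below $\bar h$. Since $V_{\bar\eta}(\theta)\le e^{\kappa\ell^{16}/4}$, (13) gives
$$\mathbb P(|\theta_{t_i}|>r_0)\le(e^{d/2}+1)\,e^{-\kappa r_0^2\ell^8/4}\qquad\text{for each }t_i\in(\varsigma,t].$$
The expected number of jumps is at most $\ell^2$, and $\mathbb E\,\Pi_{u,t}^2\le e^{\ell^6}$. By a union bound and Cauchy–Schwarz, these exceptions contribute at most $e^{-c\ell^8}$. We may therefore assume that $w(\theta_{t_i})\le w_0$ at every jump after $\varsigma$.

*Case 1: $\min\{\varsigma,t\}\le u+\ell^{-2}$.* Each factor of $\Pi_{u,t}$ is at most $\ell^2$ up to time $u+\ell^{-2}$, and at most $w_0/Z$ afterwards. Bound the indicator of $\{h_t\le-\ell/2\}$ by $e^{-\gamma(h_t+\ell/2)}$. By (9) and the hypothesis on $z$, the contribution to $\Gamma_u$ is at most
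$$e^{-\gamma(h'+\ell/2)}\exp\big(e^{\sigma^2\gamma^2/2}+C_0\big).$$
For $h>\bar h$, its integral against $K(h,dh')$ is at most $C\ell^8\varepsilon^{\gamma/2}$.

*Case 2: $\min\{\varsigma,t\}>u+\ell^{-2}$.* On $[u,u+\ell^{-2}]$, apply Lemma 10 with $a=\ell^2$ and $M=\ell^{16}$. Bound each later factor of $\Pi_{u,t}$ by $1/Z$. By (9), these factors contribute at most $e^{R(t)}$. The contribution to $\Gamma_u$ is thus at most
$$e^{3+R(t)}\,\Phi(h'+\ell-18\log\ell).$$
Put $\bar x=\ell-26\log\ell$. The function $K\Phi$ is nonincreasing. By (15), for $h>\bar h$ the integral against $K(h,dh')$ is at most
$$e^{3+R(t)}K\Phi(\bar x)\le e^{3+R(t)+\bar x-I(\bar x)}\le\exp\big(R(t)-I(\ell)+\ell+C\sqrt\ell\log\ell\big).$$

The prefactor and the remaining integrations in (16) multiply these bounds by at most $\ell^4$. This proves the lemma for small $\varepsilon$. ∎

### C.3 Stability of the averaged equation

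We now use item 2 of Assumption 4. Fix $r_0>0$, $\gamma\in(0,1]$ and $\lambda_1<\lambda$ such that
$$e^{\sigma^2\gamma^2/2}\max\{w_0,\bar w(0)\}<\lambda_1.$$
The next lemma relies on the classical linearisation of selection–mutation equations (Thompson and McBride, 1974).

**Lemma 12.** *Statement (i) of Theorem 5 holds. Moreover, let $\zeta(t)=\int_0^t\|\chi(u)\|du$. There are constants $\zeta_0,C_1>0$ such that $\zeta(t)\le\zeta_0$ implies*
$$|\lambda s(t)-t|\le C_1,\qquad\|\rho(t)-\bar\rho(t)\|\le C_1\zeta(t).$$

*Proof. A positive eigenfunction.* The function $(\bar w-\lambda_1)_+$ has compact support. Hence $K^{1/2}\bar wK^{1/2}$ is a compact perturbation of an operator of norm at most $\lambda_1$. It is self-adjoint and positive semidefinite, so its norm $\lambda$ is an eigenvalue. Its kernel is positive, so there is an eigenvector $v\ge0$. The function $\phi=\bar wK^{1/2}v$ is bounded, continuous and strictly positive, and
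$$Q^*\phi=\bar wK\phi=\lambda\phi.$$

*The linear flow.* Let $\psi$ be either $1$ or $\cosh(\gamma h)$. Then $Q^*\psi\le\lambda_1\psi$ outside a compact set, so $Q^*\psi\le\lambda_1\psi+C\phi$ everywhere. By induction,
$$(Q^*)^n\psi\le\lambda_1^n\psi+\frac{C\lambda^n}{\lambda-\lambda_1}\phi.$$
Put $\bar U(s)=e^{sQ}\rho_0$. Summing the exponential series, and testing against $\phi$ for the lower bound, gives
$$\|e^{sQ}\|_{TV\to TV}\le Ce^{\lambda s},\qquad ce^{\lambda s}\le\|\bar U(s)\|\le\langle\cosh(\gamma h),\bar U(s)\rangle\le Ce^{\lambda s}. \tag{17}$$
By (11) with $\chi=0$, the averaged solution is
$$\bar\rho(\bar t)=\bar U(s)/\|\bar U(s)\|,\qquad\bar t=\log\|\bar U(s)\|.$$
Together with (17), this proves (i).

*The perturbation.* Regard $U=e^t\rho(t)$ as a function of $s=s(t)$, so that $\|U\|=e^t$. By (11) and variation of constants,
$$U(s)=\bar U(s)+\int_0^se^{(s-s')Q}\,\|U\|\,K\chi\,ds'.$$
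We have $\int_0^s\|\chi\|ds'\le\zeta/\underline w$. For $\zeta\le1$, (17) and Grönwall's inequality first give $\|U\|\le Ce^{\lambda s}$, and then $\|U-\bar U\|\le C\zeta\|\bar U\|$.

For $\zeta_0$ small, it follows that $|t-\bar t|\le C\zeta$ and $\|\rho(t)-\bar\rho(\bar t)\|\le C\zeta$. Both claims follow, since $|\bar t-\lambda s|\le C$ by (17) and $\|\partial_t\bar\rho\|\le2$. ∎

### C.4 Conclusion of the proof

*Before the collapse.* Put $t_\varepsilon=\frac\lambda{1-\lambda}(I(\ell)-3\ell)$. For small $\varepsilon$, the choice $D=\ell^2$ satisfies (12) up to time $t_\varepsilon$.

Suppose $t\le t_\varepsilon$ and $\zeta(t)\le\zeta_0$. By Lemma 12, $|\lambda s(u)-u|\le C_1$ for all $u\le t$. Hence $R(u)\le I(\ell)-3\ell+C$, and Lemma 11 applies at each such $u$ with $z=\lambda$ and $C_0=2C_1$. Since $|\chi|\le\rho$, combining it with Lemma 9 at $\eta_0=\sqrt\varepsilon$ gives
$$\|\chi(u)\|\le C\sqrt\varepsilon\log\ell+\varepsilon^{\gamma/3}+C\varepsilon\qquad(u\le t).$$
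Thus $\zeta(t)\le C\ell^2\varepsilon^{\gamma/3}<\zeta_0$. As $\zeta$ is continuous, this bound holds up to $t_\varepsilon$. Lemma 12 now gives (ii).

*After the collapse.* Lemma 12 also gives $R(T_\varepsilon)\ge R(t_\varepsilon)\ge I(\ell)-3\ell-C$. Subtracting this from the bound of Theorem 2 and using (6), we get
$$\int_{T_\varepsilon}^t(1-Z(u))\,du\le C(\ell+\log^2t).$$
By (6), this bounds the fitness term in (iii). For the other term, restrict $1-Z=\langle1-w,f\rangle$ to $\{\eta\ge M\varepsilon\}$ and apply Lemma 9. For $u\le t$,
$$(1-\sup\bar w)\,\rho(u)\{\eta\ge M\varepsilon\}\le1-Z(u)+\frac{C\log t}M.$$
Integrating over $[T_\varepsilon,t]$ proves (iii). ∎

## Appendix D. Proof of Theorem 7: the doubly exponential threshold

Constants here may depend on $t$ and $\sigma$, but not on $d$. We have $\kappa=1$, $\underline w=e^{-d}$ and $\mathrm{Lip}(w)\le1$. Put $\omega=(2e)^{-d/2}=q_c^{-3d/2}$.

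By (8), $\sup\bar w\le2\omega$ and $\langle\bar w,\rho_0\rangle\ge c\omega/\sqrt d$. Keeping only the initial term in (4), and in its averaged analogue, gives
$$\min\{Z(u),\langle\bar w,\bar\rho(u)\rangle\}\ge z:=ce^{-t}\omega/\sqrt d\qquad(u\le t). \tag{18}$$

*The averaged solution.* By (8) and (18), the selected law $\bar w\bar\rho/\langle\bar w,\bar\rho\rangle$ has exponentially small mass outside any fixed neighbourhood of $h=-\log2$, uniformly on $[0,t]$. Its image under $K$ therefore tends to $\mathcal N(-\log2,\sigma^2)$ in total variation. Integrating (3) gives the stated limit.

*Proof of (i).* Since $q_c^2>e$, the choice $D=\ell^2$ satisfies (12) for large $d$. Take $r_0=\gamma=1$ and $C_0=0$. Then $w_0\le e^{-(\sqrt d-1)^2}=o(z)$, so by (18) Lemma 11 applies at every $u\le t$. Moreover,
$$R(t)\le t/z\le C\sqrt d\,q_c^{3d/2}=o(\ell^{3/2}).$$
Lemmas 9 and 11 give $\|\chi(u)\|\le\varepsilon^{1/4}$ on $[0,t]$ for large $d$.

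By (18), the selected laws $(\bar w\rho+\chi)/Z$ and $\bar w\bar\rho/\langle\bar w,\bar\rho\rangle$ differ in norm by at most
$$\frac2z\big(2\omega\|\rho-\bar\rho\|+\|\chi\|\big).$$
Grönwall's inequality yields
$$\sup_{u\le t}\|\rho(u)-\bar\rho(u)\|\le\frac{2t}z\,\varepsilon^{1/4}e^{C\sqrt d}\longrightarrow0.$$

*Proof of (ii).* Apply Lemma 8 with $r=1$, $t_0=1/d$ and $\Lambda=2\ell$. This is admissible for large $d$, because $b=\sqrt d+2$ and $\ell\ge8\log d$. We have $w_r\ge e^{-4}$ and $\log(1/m_r)\le Cd\log d$. Therefore
$$s(t)-s(1/d)\le C\big(d\log d+\ell^{3/2}\big).$$

By Lemma 9 with $D=e^d$, the selected law $wf(u)/Z(u)$ gives the set $\{\eta\ge\varepsilon^{2/3}\}$ mass at most $(2\omega+Cd\varepsilon^{1/3})/Z(u)$. The integral of this mass over $[0,t]$ is thus at most
$$\frac1d+C\big(\omega+d\varepsilon^{1/3}\big)\big(d\log d+\ell^{3/2}\big).$$
This tends to zero, since $\omega\ell^{3/2}\le(q/q_c)^{3d/2}$ and $d\le\varepsilon^{-1/8}$.

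A mutation takes a rate below $\varepsilon^{2/3}$ to one above $\sqrt\varepsilon$ with probability at most $\mathbb P(\sigma\xi>\ell/6)\to0$. Hence all but $o(1)$ of the integral term in (4), whose total mass is $1-e^{-t}$, lies in $\{\eta\le\sqrt\varepsilon\}$. The initial term gives that set no mass. ∎
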